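# The exact risk of a simple model for random forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Centered random forests split each node at the midpoint of a randomly chosen feature. For a Lipschitz regression function of $S$ relevant features, Klusowski bounded their mean squared prediction error by $O((n\log^{(S-1)/2}n)^{-\alpha})$, where $\alpha\approx 1/(S\log 2+1)$, and argued that this bound is sharp. We determine the error up to a factor $1+o(1)$, with explicit constants, for every Lipschitz function and every design density bounded away from zero and infinity. For $S\ge2$, the optimal error is smaller than the earlier bound by a factor of order $(\log n)^{(1-\alpha)/2}$. No choice of depth and split probabilities gives a better order for any such function. We identify all choices that attain this order and show that one can be learned from the data. For median random forests under uniform design, we prove the new rate for all subsample sizes, and the same exact constants when the leaves are large.

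## 1 Introduction

Breiman's random forests [5] average many randomized regression trees. The trees depend on the data in a complicated way, so much of the theory concerns simpler models. The best known is the *centered random forest* of Breiman [6] and Biau [4], in which a node selects feature $j$ with probability $p_j$ and is cut in half along it. This paper determines the risk of that model.

The data are $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in[0,1]^d\times\mathbb R$.

**Assumption 1.** We have $\mathbb E[Y\mid X]=f(X)$ and $\operatorname{Var}(Y\mid X)=\sigma^2\in(0,\infty)$. The law $\mu$ of $X$ has a density $\rho$ with $0<\rho_-\le\rho\le\rho_+<\infty$.

**Assumption 2.** We have $|f|\le B$ and $|f(x)-f(y)|\le\sum_jL_j|x_j-y_j|$, where each $L_j<\infty$ is as small as possible.

The density need not be continuous. The features in $\mathcal S=\{j:L_j>0\}$ are called *strong*, the others *weak*, and $S=|\mathcal S|\ge1$. The quantity
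$$I_j=\mathbb E[(\partial_jf(X))^2]$$
is positive exactly for the strong features. For a function $g$ that may depend on the data, write $\|g\|^2=\mathbb E[g(X)^2]$, with $X$ independent of the data. The risk of a predictor $\widehat Y$ is $R_n=\|\widehat Y-f\|^2$. The norms $\|\cdot\|_2$ and $\|\cdot\|_4$ and the inner product $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure $\lambda$. The symbol $\sim$ means that a ratio tends to one, and $\asymp$ that it stays between two positive constants.

Put
$$\gamma=-2\log_2\Big(1-\frac1{2S}\Big),\qquad \alpha=\frac{\gamma}{1+\gamma}.$$
For uniform design and $p_j=1/S$ on $\mathcal S$, Biau [4] obtained the rate $n^{-1/(S(4/3)\log2+1)}$. Klusowski [11, Theorem 2] improved it to
$$(n\log^{(S-1)/2}n)^{-\alpha}.\tag{1}$$

**New contributions.** For $S\ge2$, the true rate is
$$r_n=(n\log^{(S-1)/2}n)^{-\alpha}\,(\log n)^{-(1-\alpha)/2}.\tag{2}$$

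(a) We give an asymptotic formula for the risk, with explicit constants, for each fixed $f$ and $\rho$ (Theorem 2). It depends on them only through the numbers $I_j$. We also give a finite-sample bound.

(b) For median forests we improve the rate $n^{-\alpha}$ of [11, Theorem 3], where $S=d$, to $r_n$. When the leaves are large, we show that the formula in (a) holds for them too (Theorem 3).

(c) We find the asymptotically best split probabilities on $\mathcal S$. Their risk, including its constant, can be attained without knowing $\mathcal S$, even among $e^{\sqrt n}$ features (Theorem 4).

(d) For every $f$ with $S\ge2$, no tuning of a centered forest beats the order $r_n$, and we characterize the tunings that attain it (Theorem 5). So in fixed dimension the gain over (1) is logarithmic, and no further gain in order is possible.

The rate (2) contradicts the lower bound for linear models in [11, Theorem 4]. Remark 4 locates the gap in its proof.

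**Related results.** We follow [4, 11] in expressing the estimation error through the overlap of two independent leaves. The upper and lower bounds on this overlap in [11] have different powers of the logarithm. Mayala, Scornet, Tillier and Wintenberger [12] give a central limit theorem for subsampled centered forests under uniform design, with variance of the order of that upper bound. Their stated constant differs from our overlap constant ($\sqrt{2/\pi}/\log2$ against $3/\sqrt\pi$ when $d=2$), and we do not use it. Their bias bound has the same order as in [11]. Arnould, Boyer and Scornet [2] use leaf overlap to bound the variance of interpolating median forests.

Arlot and Genuer [1] study the bias of purely random forests by Taylor expansion of a smooth regression function. The closest precursor of our bias analysis is due to Mei, Fan and Lv [13]. For linear models with independent uniform features, they express the squared bias of a forest through the sides of the *intersection* of two leaves. Theorem 1 is an inequality of this kind for all Lipschitz functions and all random partitions into boxes.

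Bettinger, Portier and Saumard [3] show that the leaves of centered trees become elongated. Other splitting rules attain the minimax rate, for example Mondrian forests [14] and the Ehrenfest forests of Neumeyer, Rabe and Trabs [15]. Here the splitting rules are left unchanged.

**Organization.** Section 2 defines the two forests. Section 3 contains the upper bounds and the exact asymptotics, and Section 4 the converse results. Appendix A proves two lemmas on multinomial counts.

## 2 Random forests

A tree with randomization $\Theta$ partitions the cube into half-open boxes, called leaves. Let $\mathbf t$ be the leaf containing the query point. If $\mathbf t$ holds $N$ observations, each receives weight $W_i=1/N$, and all other observations receive weight zero. In particular, an empty leaf predicts zero. As in [4, 11], we study the infinite forest
$$\widehat Y=\sum_{i=1}^n\mathbb E_\Theta[W_i]\,Y_i .$$
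Both models have a depth $m\ge1$ (written $\lceil\log_2k_n\rceil$ in [11]) and a probability vector $\mathbf p=(p_1,\dots,p_d)$.

**Centered random forest.**

1. The root is $[0,1]^d$.
2. Each node of depth less than $m$ independently draws a feature from $\mathbf p$.
3. The node is bisected along that feature.

**Median random forest.**

1. The root is $[0,1]^d$. It holds a uniformly chosen subset $\mathcal N$ of $n_0$ observations, where $2^{m+1}\le n_0\le n$.
2. Each node of depth less than $m$ independently draws a feature from $\mathbf p$.
3. A node holding $N$ observations is cut at the $\lceil N/2\rceil$-th smallest value of that feature. As in [8], the observation on the cut goes to neither daughter.

In [8, 11], median forests have $p_j=1/d$. The lower bound on $n_0$ keeps every leaf nonempty.

**Remark 1.** The prediction at a point depends only on the features drawn along its path, and these are i.i.d. with law $\mathbf p$. Hence $\widehat Y$ is unchanged if all nodes of depth $k$ share one feature $j_k$, with $j_0,\dots,j_{m-1}$ i.i.d. We use this version throughout. The counts $K_j=\#\{k:j_k=j\}$ form a multinomial vector $K$, and a centered tree is the grid with sides $2^{-K_j}$. Primes refer to an independent copy of $\Theta$. Dyadic intervals with a common point are nested, so centered leaves satisfy
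$$\lambda(\mathbf t\cap\mathbf t')=2^{-\sum_jK_j\vee K_j'}=2^{-m-|K-K'|_1/2}.\tag{3}$$

## 3 Main results

Let $\overline Y=\sum_i\mathbb E_\Theta[W_i]f(X_i)$. The weights do not depend on the responses, so
$$R_n=\|\overline Y-f\|^2+\|\widehat Y-\overline Y\|^2,\qquad \|\widehat Y-\overline Y\|^2=\sigma^2\,\mathbb E\sum_i(\mathbb E_\Theta W_i)^2=\sigma^2n\,\mathbb E[W_1W_1'].\tag{4}$$
The two terms of $R_n$ are the approximation error and the estimation error.

Theorem 1 of [11] bounds the approximation error through the expected product of the side lengths of two independent leaves. Our first result replaces the product by the square of the smaller side. For a partition $\Pi$ of the cube into finitely many boxes, let $h_j(x)$ be the $j$-th side length of the box containing $x$. Let $P_\Pi f(x)$ be the Lebesgue average of $f$ over that box.

**Theorem 1.** *Let $\Pi$ be random, and let $\xi$ be a discrete random variable with $\mathbb E[h_j(x)^2\mid\xi]\le w_j(\xi)$ for all $x$ and $j$. Let $\xi'$ be an independent copy of $\xi$. Under Assumption 2,*
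$$\|f-\mathbb EP_\Pi f\|_2\le\frac12\sum_jL_j\big(\mathbb E\min\{w_j(\xi),w_j(\xi')\}\big)^{1/2}.$$

*Proof.* Within each box, let $A_j$ average over the $j$-th side, and put $e_j=(\mathrm{Id}-A_j)A_{j-1}\cdots A_1f$. Then $f-P_\Pi f=\sum_je_j$.

Fix a line parallel to the $j$-th axis. The boxes cut it into intervals. On an interval of length $h$, the function $e_j$ is $L_j$-Lipschitz with integral zero, so $|e_j|\le L_jh/2$. The total variation of $e_j$ on the line, jumps included, is therefore at most $2L_j$. Its primitive $G$ along the line vanishes at the ends of every interval and has second derivative bounded by $L_j$ inside. Thus $|G|\le L_jh_j^2/8$.

Let $e_j'$ come from an independent copy $(\Pi',\xi')$. On the line, $\int e_je_j'=-\int G\,de_j'$. Given $(\xi,\xi',\Pi')$, the expectation of this integral is at most $2L_j\cdot L_jw_j(\xi)/8$. Integrating over all lines, and then exchanging the roles of the two copies, gives
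$$\mathbb E[\langle e_j,e_j'\rangle\mid\xi,\xi']\le\tfrac14L_j^2\min\{w_j(\xi),w_j(\xi')\}.$$
Since $\|\mathbb Ee_j\|_2^2=\mathbb E\langle e_j,e_j'\rangle$, the triangle inequality finishes the proof. ∎

### 3.1 Centered random forests

Define
$$H_j=\mathbb E\,4^{-K_j\vee K_j'},\qquad V=V_m(\mathbf p)=\mathbb E\,2^{-|K-K'|_1/2},\qquad \beta=\sum_jL_j\,\mathbb E\,2^{-K_j}=\sum_jL_j(1-p_j/2)^m .$$
Let $\mathcal P=\{j:p_j>0\}$ and $D=|\mathcal P|$. The estimation error involves the central Delannoy numbers
$$\kappa_D=\sum_{i=0}^{D-1}\binom{D-1}{i}^22^i=1,\,3,\,13,\,63,\dots$$
Lemmas 1 and 2 show, with universal constants in the first relation, that
$$H_j\asymp\frac{(1-p_j/2)^{2m}}{\sqrt{1+mp_j(1-p_j)}},\qquad V\le\frac{e\,\kappa_D\sqrt m}{\sqrt{\prod_j(1+mp_j)}}.\tag{5}$$

**Theorem 2 (Centered random forests).** *Suppose Assumptions 1 and 2 hold.*

*(a) For all $n$, $m$ and $\mathbf p$, with $C$ depending only on $\rho_-$ and $\rho_+$,*
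$$R_n\le C\Big\{S\sum_jL_j^2H_j+\frac{2^m}{n}(\sigma^2V+\beta^2)+B^2e^{-\rho_-n2^{-m}}\Big\}.\tag{6}$$

*(b) Fix the law of $(X,Y)$ and a support $\mathcal P\supseteq\mathcal S$ with $D\ge2$. Let $m\to\infty$ and $n2^{-m}/\log m\to\infty$. The vector $\mathbf p$ may vary, provided $\min_{j\in\mathcal P}p_j$ stays bounded away from zero. Then*
$$R_n\sim\sum_{j\in\mathcal S}\frac{I_j\,(2-p_j)\,(1-p_j/2)^{2m}}{8\sqrt{2\pi mp_j(1-p_j)}}+\frac{\sigma^22^m}{n}\,\frac{\kappa_D}{\sqrt{(4\pi m)^{D-1}\prod_{j\in\mathcal P}p_j}}.\tag{7}$$

*In particular, if $S\ge2$, $p_j=1/S$ on $\mathcal S$, and $2^m\asymp k_n^*:=(n\log^{(S-2)/2}n)^{1-\alpha}$, then $R_n\asymp r_n$.*

*Proof.* Put $u=n2^{-m}$. For a vector $k$ of nonnegative integers, let $P_k$ and $Q_k$ average over the cells of the grid with sides $2^{-k_j}$, under $\lambda$ and $\mu$ respectively. Set $\bar P=\mathbb EP_K$ and $\bar Q=\mathbb EQ_K$. Let $P^j_\ell$ be the Lebesgue average over dyadic intervals of length $2^{-\ell}$ in coordinate $j$ alone. The $P^j_\ell$ are commuting orthogonal projections. The decomposition used for Theorem 1 becomes
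$$g-P_kg=\sum_je_{j,k}(g),\qquad e_{j,k}(g)=(\mathrm{Id}-P^j_{k_j})P^{j-1}_{k_{j-1}}\cdots P^1_{k_1}g .$$

*Step 1: replacing $\overline Y$ by $\bar Qf$.* Given $\Theta$ and $X$, the leaf count $N$ is $\operatorname{Bin}(n,\mu(\mathbf t))$, and $n\mu(\mathbf t)\ge\rho_-u$. Given also $N>0$, the leaf average of the $f(X_i)$ has mean $Q_Kf(X)$ and variance at most $(\sum_jL_j2^{-K_j})^2/N$. Moreover $\mathbb E[\mathbf 1_{N>0}/N]\le2\,\mathbb E[1/(N+1)]\le2/(\rho_-u)$. Minkowski's inequality in $\Theta$ gives
$$\|\overline Y-\bar Qf\|\le\beta\sqrt{2/(\rho_-u)}+Be^{-\rho_-u/2}.\tag{8}$$

*Step 2: replacing $\bar Q$ by $\bar P$.* For $\ell\ge0$, let $c_{j\ell}=2^{-\ell-2}\,\mathbb P(K_j\le\ell)$. Then
$$\sum_\ell c_{j\ell}^2=\frac{H_j}{12},\qquad\text{and}\qquad c_{j\ell}=o(\sqrt{H_j})\ \text{ for fixed }\ell\text{ if }mp_j\to\infty.\tag{9}$$
The identity follows from $\mathbb P(K_j\le\ell)^2=\mathbb P(K_j\vee K_j'\le\ell)$ by summing a geometric series. The limit follows from $\mathbb P(K_j\le\ell)\le4^\ell\,\mathbb E4^{-K_j}$ and Lemma 2(iii).

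Since $Q_kf=P_k(\rho f)/P_k\rho$, we have $Q_kf-P_kf=\sum_jP_k(\rho\,e_{j,k}(f))/P_k\rho$. Put $D^j_\ell=P^j_{\ell+1}-P^j_\ell$ and $g=P^{j-1}_{k_{j-1}}\cdots P^1_{k_1}f$. Then $e_{j,k}(f)=\sum_{\ell\ge k_j}D^j_\ell g$. The function $g$ is $L_j$-Lipschitz in $x_j$, so $|D^j_\ell g|\le L_j2^{-\ell-2}$. For $\ell\ge k_j$,
$$P_k=P_kP^j_\ell\qquad\text{and}\qquad P^j_\ell(\rho\,D^j_\ell g)=P^j_\ell(D^j_\ell\rho\cdot D^j_\ell g).$$
Taking norms and averaging over $k=K$ yields
$$\|\bar Qf-\bar Pf\|_2\le\frac1{\rho_-}\sum_jL_j\sum_\ell c_{j\ell}\|D^j_\ell\rho\|_2.\tag{10}$$
Bessel's inequality gives $\sum_\ell\|D^j_\ell\rho\|_2^2\le\|\rho\|_2^2\le\rho_+$. So the inner sum in (10) is at most $\sqrt{\rho_+H_j}$.

If $mp_j\to\infty$, the inner sum is in fact $o(\sqrt{H_j})$. Indeed, the terms with $\ell<\ell_0$ are $o(\sqrt{H_j})$ by (9). The rest are at most $\sqrt{H_j}\,(\sum_{\ell\ge\ell_0}\|D^j_\ell\rho\|_2^2)^{1/2}$, and $\ell_0$ is arbitrary.

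*Step 3: the size of $f-\bar Pf$.* For Lipschitz $g$, commutativity and the Poincaré inequality on an interval give
$$\langle e_{j,k}(g),e_{j,k'}(g)\rangle\le\|(\mathrm{Id}-P^j_{k_j\vee k_j'})g\|_2^2\le4^{-k_j\vee k_j'}\|\partial_jg\|_2^2 .$$
Averaging over independent $K$ and $K'$, we obtain a Sobolev form of Theorem 1:
$$\|g-\bar Pg\|_2\le\sum_j\|\partial_jg\|_2\sqrt{H_j}.\tag{11}$$

We now show that, whatever the probabilities of the weak features,
$$\|f-\bar Qf\|^2\sim\frac1{12}\sum_{j\in\mathcal S}I_jH_j\qquad\text{if }mp_j\to\infty\text{ for all }j\in\mathcal S.\tag{12}$$
Let $H=\sum_{j\in\mathcal S}H_j$. Let $\chi_\ell(y)$ be $1$ or $-1$ according as the $(\ell+1)$-th binary digit of $y$ is $1$ or $0$. The signed distance from the midpoint of the $j$-th side of $\mathbf t$ to $x_j$ is $\sum_{\ell\ge K_j}2^{-\ell-2}\chi_\ell(x_j)$. Its mean over $\Theta$ is
$$\psi_j(x)=\sum_\ell c_{j\ell}\chi_\ell(x_j).$$
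The signs are independent under $\lambda$, so $\|\psi_j\|_2^2=H_j/12$ and $\|\psi_j\|_4^4\le3\|\psi_j\|_2^4$.

For a Lipschitz function $g$ of the strong features, define the linear remainder
$$\mathcal Rg=g-\bar Pg-\sum_{j\in\mathcal S}\psi_j\,\partial_jg .$$
By (11) and Hölder's inequality, $\|\mathcal Rg\|_2\le2\sqrt H\sum_j\|\partial_jg\|_4$. If $g$ is smooth on the closed cube, Taylor's formula and Lemma 2(iii) give $|\mathcal Rg|\le C_g\sum_{j\in\mathcal S}\mathbb E4^{-K_j}=o(\sqrt H)$. Mollifying a Lipschitz extension of $f$ produces smooth $g$ with $\sum_j\|\partial_j(f-g)\|_4$ arbitrarily small. Hence $\|\mathcal Rf\|_2=o(\sqrt H)$. Together with Step 2, this gives
$$\Big\|f-\bar Qf-\sum_{j\in\mathcal S}\psi_j\,\partial_jf\Big\|=o(\sqrt H).$$

Let $\tilde\psi_j=\psi_j/\|\psi_j\|_2$. We claim that $\int\varphi\,\tilde\psi_i\tilde\psi_j\to\mathbf 1_{i=j}\int\varphi$ for all $\varphi\in L^2$ and $i,j\in\mathcal S$. Suppose first that $\varphi$ depends on only the first $\ell_0$ digits of each coordinate. By (9), the first $\ell_0$ terms of $\tilde\psi_j$ tend to zero uniformly. The remaining part is centered, has variance tending to one, and is independent of $\varphi$ and the other coordinates jointly. This proves the claim for such $\varphi$. These functions are dense in $L^2$, and $\|\tilde\psi_i\tilde\psi_j\|_2\le\sqrt3$, so the claim holds in general. Taking $\varphi=\rho\,\partial_if\,\partial_jf$ proves (12).

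*Step 4: the estimation error.* Let $N$ and $N'$ count the points $X_2,\dots,X_n$ in $\mathbf t$ and $\mathbf t'$. Then $W_1W_1'=\mathbf 1\{X_1\in\mathbf t\cap\mathbf t'\}/((1+N)(1+N'))$. Given the two leaves,
$$\frac1{(1+n\mu(\mathbf t))(1+n\mu(\mathbf t'))}\le\mathbb E\frac1{(1+N)(1+N')}\le\frac{\min\{2,\,1+3/(\rho_-u)\}}{n^2\mu(\mathbf t)\mu(\mathbf t')}.\tag{13}$$
The lower bound is Jensen's inequality. For the upper bound, put $F_i=1/((N+1)\cdots(N+i))$. The binomial formula gives $\mathbb EF_i\le(n\mu(\mathbf t))^{-i}$. Now use $F_1^2\le\min\{2F_2,F_2+3F_3\}$ and the Cauchy–Schwarz inequality. By (3), (4) and (13),
$$\frac{\sigma^2\rho_-uV}{(1+\rho_+u)^2}\le\|\widehat Y-\overline Y\|^2\le\frac{2\sigma^2\rho_+V}{\rho_-^2u}.\tag{14}$$
Part (a) follows from (8), (10), (11) and (14).

In the setting of (b), $u\to\infty$, so (13) gives
$$\|\widehat Y-\overline Y\|^2\sim\frac{\sigma^2}u\,\mathbb E\big[2^{-|K-K'|_1/2}\,\Gamma(K,K')\big],\qquad\Gamma(k,k')=\int\frac{\rho\,P_{k\vee k'}\rho}{P_k\rho\;P_{k'}\rho}.$$
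Let $\rho_{\mathcal P}$ be the marginal density of the features in $\mathcal P$. If $k$ vanishes off $\mathcal P$ and $\min_{j\in\mathcal P}k_j\to\infty$, then $P_k\rho\to\rho_{\mathcal P}$ in $L^2$. All these functions take values in $[\rho_-,\rho_+]$. Hence $\Gamma$ is bounded, and it tends to $\int\rho/\rho_{\mathcal P}=1$ when both arguments grow in this way. For fixed $\ell$, the probability that $\min_{j\in\mathcal P}K_j\le\ell$ is exponentially small in $m$, whereas $V\asymp m^{-(D-1)/2}$. Therefore $\|\widehat Y-\overline Y\|^2\sim\sigma^2V/u$.

*Step 5: conclusion.* In (b), $\beta$ is exponentially small in $m$ and $u/\log m\to\infty$. So the square of the right side of (8) is $o(V/u)$, and
$$R_n\sim\frac1{12}\sum_{j\in\mathcal S}I_jH_j+\frac{\sigma^2V}u .$$
Lemmas 1(ii) and 2(ii) turn this into (7). Finally, put $y=2^m/k_n^*$. Since $\gamma(1-\alpha)=\alpha$, whenever $m\asymp\log n$ we have
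$$\frac{2^{-\gamma m}}{\sqrt m}\asymp r_n\,y^{-\gamma},\qquad\frac{2^m}{n\,m^{(S-1)/2}}\asymp r_n\,y.\tag{15}$$
This gives the last assertion. ∎

**Remark 2.** The factor $m^{-1/2}$ in the first term of (7) cannot be obtained from a bias bound that is uniform in the query point. For $f(x)=x_1$, we have $(\bar Pf-f)(0)=\frac12(1-p_1/2)^m$. The gain comes from cancellation among the roughly $\sqrt m$ binary digits that contribute to $\psi_1$ at a typical point.

**Remark 3.** The constant in (6) does not depend on $d$. This yields a polynomial gain for imperfectly tuned forests in high dimension. Take uniform design and a fixed $f$, and let $p_j=\theta/S$ on $\mathcal S$, with $\theta\in(0,1)$ fixed. Spread the remaining mass so that $\omega=\max_{j\notin\mathcal S}p_j=o(1/\log n)$. We have $2^mV=\mathbb E\,2^{\sum_jK_j\wedge K_j'}$, and
$$\sum_jK_j\wedge K_j'\le\frac12\sum_{j\in\mathcal S}(K_j+K_j')+\sum_{j\notin\mathcal S,\ K_j'>0}K_j .$$
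Conditioning on $K'$ gives $2^mV\le(1+(\sqrt2-1)\theta+m\omega)^{2m}$. Put $\nu=2\log_2(1+(\sqrt2-1)\theta)<1$ and $\gamma_\theta=-2\log_2(1-\theta/(2S))$. With $2^m\asymp\min\{n^{1/(\gamma_\theta+\nu)},n/\log^2n\}$, the bound (6) becomes
$$R_n\le n^{-\gamma_\theta/\max\{1,\,\gamma_\theta+\nu\}+o(1)}.$$
This exponent exceeds the value $\gamma_\theta/(1+\gamma_\theta)$ given by the tradeoff in [11]. That weak features can reduce the variance was observed for population CART forests in [13].

### 3.2 Median random forests

The sides of two median leaves need not be nested, so the commuting projections of Section 3.1 are unavailable. Theorem 1 does not need them.

**Theorem 3 (Median random forests).** *Suppose Assumptions 1 and 2 hold with $\rho\equiv1$.*

*(a) For all $m$, $\mathbf p$ and $2^{m+1}\le n_0\le n$, with a universal constant $C$,*
$$R_n\le C\Big\{S\sum_jL_j^2H_j+\frac{2^m}n(\sigma^2V+m\beta^2)\Big\}.$$
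*In particular, $R_n=O(r_n)$ uniformly in $n_0$ if $S\ge2$, $p_j=1/S$ on $\mathcal S$, and $2^m\asymp k_n^*$.*

*(b) In the setting of Theorem 2(b), suppose also that $\limsup\max_jp_j\le1/2$ and that $n^\delta\le2^m\le n_0n^{-\delta}$ for a fixed $\delta>0$. Then (7) holds.*

*Proof.* A node with $N$ observations passes $\lceil N/2\rceil-1$ and $\lfloor N/2\rfloor$ of them to its daughters. So the count $N_v$ of a node $v$ of depth $k$ is deterministic, and
$$\tfrac13n_02^{-k}\le\lfloor(n_0+1)2^{-k}\rfloor-1\le N_v\le n_02^{-k}.\tag{16}$$

Condition on $\Theta$. Given a cut, the daughters hold independent uniform samples, a property of order statistics also used in [8]. Consequently, the relative cut positions $U_v\in(0,1)$ are independent. Also, given the partition $\Pi$, the points in each leaf are i.i.d. uniform. Put $\Delta_v=|2U_v-1|$. Hoeffding's inequality, applied to the number of points below the relative positions $(1\pm s)/2$, gives
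$$\mathbb P(\Delta_v>s\mid\Theta)\le2e^{-N_vs^2/2}.\tag{17}$$

For a leaf $v$, let $M_v=\prod_w(1+\Delta_w)$, where $w$ ranges over the ancestors of $v$. The $j$-th side of $v$ is at most $2^{-K_j}$ times the factors of $M_v$ that come from cuts along $j$. Let $M(x)$ be the value for the leaf containing $x$, and let $M_*=\max_vM_v$. Then
$$\mathbb E[M_v^2\mid\Theta]\le C,\qquad\mathbb E[M(x)^2\mid\Theta]\le C,\qquad\mathbb E[M_*^2\mid\Theta]\le C\ \text{ if }n_0\ge m2^m.\tag{18}$$
To see this, use $(1+\Delta)^2\le1+3\Delta$ and condition on one level at a time. By (16) and (17), a node of depth $k$ has $\mathbb E\Delta_v\le C\sqrt{2^k/n_0}$. The maximum over that level has mean at most $C\sqrt{(k+1)2^k/n_0}$. These bounds have bounded sums over $k<m$ in the respective cases.

Given $\Theta$ and $\Pi$, the leaf average of the $f(X_i)$ has mean $P_\Pi f(x)$. Its variance is at most $(3\cdot2^m/n_0)M(x)^2(\sum_jL_j2^{-K_j})^2$. Minkowski's inequality gives
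$$\|\overline Y-\mathbb E_\Theta P_\Pi f\|\le C\beta\sqrt{2^m/n_0}.\tag{19}$$

*Part (a), approximation error.* Suppose first that $n_0\ge m2^m$. Apply Theorem 1 conditionally on the data, with $\xi=\Theta$ and $w_j=4^{-K_j}M_*^2$. We have $\min\{w_j,w_j'\}\le4^{-K_j\vee K_j'}(M_*^2+M_*'^2)$, so (18) gives
$$\|f-\mathbb E_\Theta P_\Pi f\|^2\le CS\sum_jL_j^2H_j .$$
The square of (19) is at most $C\beta^2/m$, which obeys the same bound by (5).

Suppose next that $n_0<m2^m$. The mean of $\overline Y(x)$ over the data is $\mathbb EP_\Pi f(x)$. Apply Theorem 1 without conditioning on the data, with $\xi=\Theta$ and $w_j=C4^{-K_j}$. It bounds the integrated squared bias by $CS\sum_jL_j^2H_j$.

For the variance, $\overline Y(x)$ is a U-statistic of order $n_0$, whose kernel is the tree output averaged over the feature sequence. By (18) and Minkowski's inequality, this kernel differs from $f(x)$ by at most $C\beta$ in root mean square. The variance of a U-statistic of order $n_0$ is at most $n_0/n$ times that of its kernel [10]. So $\operatorname{Var}\overline Y(x)\le C\beta^2m2^m/n$.

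*Part (a), estimation error.* The product $W_1W_1'$ vanishes unless $1\in\mathcal N\cap\mathcal N'$, which has probability $(n_0/n)^2$. Fix such $\Theta$ and $\Theta'$. Let $Z=M_v$ if observation 1 is kept in leaf $v$ of the first tree, and $Z=0$ if it lies on a cut. Define $Z'$ likewise. By exchangeability,
$$\mathbb E[Z^2\mid\Theta]=n_0^{-1}\sum_vN_v\,\mathbb E[M_v^2\mid\Theta]\le C .$$
If observation 1 is kept in both trees, its two leaves intersect in volume at most $\prod_j\min\{h_j,h_j'\}\le2^{-m-|K-K'|_1/2}ZZ'$. Integrate over $X$, and use (16) and the Cauchy–Schwarz inequality:
$$n\,\mathbb E[W_1W_1']\le Cn\Big(\frac{n_0}n\Big)^2\Big(\frac{2^m}{n_0}\Big)^22^{-m}V=C\,\frac{2^m}n\,V .$$
This proves the bound in (a). The rate follows from (5) and (15).

*Part (b), coupling.* We compare the median tree with the centered tree that has the same feature sequence. Here $m\asymp\log n$. Call a quantity *small* if it is $O(n^{-\epsilon})$ for some $\epsilon>0$.

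Let $\mathcal G$ be the event that $\Delta_v\le\eta_k:=\sqrt{2^k/n_0}\,\log n$ for every node of every depth $k<m$. By (17), $\mathbb P(\mathcal G^c\mid\Theta)\le2ne^{-(\log n)^2/6}$. Let $K_j(k)$ count the occurrences of $j$ among $j_0,\dots,j_{k-1}$. Call $\Theta$ *$j$-regular* if
$$K_j-K_j(k)\le\frac{m-k}2+\frac\delta8\log_2n\qquad\text{for all }k<m .$$
By Hoeffding's inequality and a union bound, this fails with small probability. The same is true under the law reweighted by $2^{-K_j}/\mathbb E2^{-K_j}$. Under that law the indicators $\mathbf 1\{j_k=j\}$ are i.i.d. with mean $p_j/(2-p_j)\le p_j$.

Match the nodes of the two trees by their position in the binary tree. If matched nodes have sides $[a,b]$ and $[a^0,b^0]$ along the chosen feature, their cuts differ by
$$(1-U)(a-a^0)+U(b-b^0)+(U-\tfrac12)(b^0-a^0).$$
So on $\mathcal G$, a cut along $j$ at depth $k$ increases the largest endpoint discrepancy along $j$ by at most $\eta_k2^{-K_j(k)}$. For $j$-regular $\Theta$ and large $n$, the discrepancy between matched leaves is therefore at most
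$$\sum_{k<m}\eta_k2^{-K_j(k)}\le2^{-K_j}\,m\,n^{-3\delta/8}\log n\le\tau2^{-K_j},\qquad\tau:=n^{-\delta/4}.$$

Let $\mathbf t$ and $\mathbf t^0$ be the median and centered leaves containing $x$. Let $2^{-K_j}\zeta_j(x)$ be the largest discrepancy between their endpoints along $j$. Both leaves contain $x$, so always $\zeta_j(x)\le M(x)\le2^m$. Call $x$ *$j$-interior* if $x_j$ is farther than $\tau2^{-K_j}$ from $2^{-K_j}\mathbb Z$. This fails on a set of measure $2\tau$. We have
$$\zeta_j(x)\le\tau\quad\text{on }\mathcal G,\text{ if }\Theta\text{ is }j\text{-regular and }x\text{ is }j\text{-interior}.\tag{20}$$
Indeed, the $j$-th side of the centered leaf matched with $\mathbf t$ then contains $x_j$, so it is the $j$-th side of $\mathbf t^0$.

*Part (b), approximation error.* By (18) and (20), $\mathbb E[\zeta_j(X)^2\mid\Theta]$ is at most $C\tau$ for $j$-regular $\Theta$, and at most $C$ otherwise. Mapping $\mathbf t$ affinely onto $\mathbf t^0$ shows that $|P_\Pi f-P_Kf|\le\sum_jL_j2^{-K_j}\zeta_j$. Minkowski's inequality, the reweighted probability bound and (19) now show that $\|\overline Y-\bar Pf\|/\beta$ is small. Since $\beta^2\le C\sqrt m\sum_{j\in\mathcal S}H_j$, relation (12) yields $\|\overline Y-f\|^2\sim\sum_jI_jH_j/12$.

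*Part (b), estimation error.* Put $W_i^0=(2^m/n_0)\mathbf 1\{i\in\mathcal N,\,X_i\in\mathbf t^0\}$. By (3), $\mathbb E\sum_i(\mathbb E_\Theta W_i^0)^2=2^mV/n$. Also $\mathbb E_\Theta W_i\le3\cdot2^m/n$ and $\mathbb E_\Theta W_i^0\le2^m/n$. Both $\sum_iW_i$ and $\sum_iW_i^0$ have mean one given $\Theta$ and $X$. Therefore
$$\Big|\mathbb E\sum_i(\mathbb E_\Theta W_i)^2-\frac{2^mV}n\Big|\le\frac{4\cdot2^m}n\,\mathbb E\sum_i|W_i-W_i^0|=\frac{8\cdot2^m}n\,\mathbb E\sum_i(W_i^0-W_i)_+ .$$
By (16), the last sum is at most $2^m/n_0$ times the number of subsampled points in $\mathbf t^0\setminus\operatorname{int}\mathbf t$.

Fix $\Theta$ and $X$ that are $j$-regular and $j$-interior for all $j$. On $\mathcal G$, (20) places $\mathbf t^0\setminus\operatorname{int}\mathbf t$ in a boundary layer of $\mathbf t^0$. This layer does not depend on the data and has volume at most $2d\tau2^{-m}$. So the conditional mean of the sum is at most $2d\tau+2^m\mathbb P(\mathcal G^c\mid\Theta)$. The remaining pairs $(\Theta,X)$ have small probability, and for them the conditional mean is at most one. The displayed difference is thus $2^m/n$ times a small quantity, which is $o(2^mV/n)$. Lemmas 1 and 2 give (7). ∎

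Table 1 compares the results.

| | Approximation error | Estimation error | Rate |
|---|---|---|---|
| Median forests [11] | $2^{-\gamma m}$ | $2^m/n$ | $n^{-\alpha}$ |
| Centered forests [11] | $2^{-\gamma m}$ | $2^m/(nm^{(S-1)/2})$ | $n^{-\alpha}(\log n)^{-\alpha(S-1)/2}$ |
| Theorems 2(b) and 3(b) | $2^{-\gamma m}/\sqrt m$ | $2^m/(nm^{(S-1)/2})$ | $n^{-\alpha}(\log n)^{-\alpha(S-1)/2-(1-\alpha)/2}$ |

*Table 1: The case $S=d\ge2$ and $p_j=1/d$, near the optimal depth. The first two rows are upper bounds. The last row gives exact orders, with constants in (7).*

### 3.3 Data-driven choice of split probabilities

We return to centered forests, with $S\ge2$. Consider probabilities supported on $\mathcal S$ of the form
$$p_j=\frac1S+\Big(1-\frac1{2S}\Big)\frac{z_j}m,\qquad\sum_{j\in\mathcal S}z_j=0,\qquad z_j=O(1).\tag{21}$$
Then $(1-p_j/2)^{2m}\sim2^{-\gamma m}e^{-z_j}$. To first order, (7) depends on $z$ only through $\sum_jI_je^{-z_j}$. Let $\bar I=(\prod_{j\in\mathcal S}I_j)^{1/S}$. By the arithmetic–geometric mean inequality, this sum is at least $S\bar I$, with equality at $z_j=\log(I_j/\bar I)$. This leads to the benchmark
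$$\Lambda_n=\min_{m\ge1}\Big\{\frac{S(2S-1)\,\bar I}{8\sqrt{2\pi(S-1)m}}\,2^{-\gamma m}+\frac{\sigma^2\kappa_SS^{S/2}}{(4\pi m)^{(S-1)/2}}\,\frac{2^m}n\Big\}.$$
By (15), $\Lambda_n\asymp r_n$, and the minimizing integer $m$ satisfies $2^m\asymp k_n^*$. So Theorem 2(b) gives $R_n\sim\Lambda_n$ for this depth and these probabilities.

Standard hold-out selection attains this benchmark. Reserve $n_1=\lceil n/\log n\rceil$ observations. On the rest, fit a centered forest for every $m\le\log_2n$ and every probability vector $\mathbf p\in n^{-1}\mathbb Z^d$ with at most $\log n$ nonzero entries. Select the forest with the least squared error on the reserved observations.

**Theorem 4.** *Let $|Y|\le B$ and $\mathbb E[Y\mid X]=f(X_{\mathcal S})$. Suppose that the law of $(X_{\mathcal S},Y)$ is fixed and satisfies Assumptions 1 and 2, with $S\ge2$ strong features. The other features are otherwise arbitrary, and $\log d\le\sqrt n$. Then the selected forest has risk at most $(1+o(1))\Lambda_n$.*

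*Proof.* We use [9, Theorem 7.1]. It states that if $Y$ and all $T$ candidate estimators are bounded by $B$, then for every $\eta>0$ the selected estimator has risk at most
$$(1+\eta)\times(\text{least candidate risk})+B^2(16/\eta+35+19\eta)\frac{1+\log T}{n_1}.$$
Here $\log T=O(\sqrt n\log n)$. With $\eta=1/\log n$, the second term is $O(n^{-1/2}\log^3n)$. This is $o(\Lambda_n)$, because $\alpha<0.46$ for $S\ge2$.

One candidate has the optimal depth and probabilities supported on $\mathcal S$ within $O(1/n)$ of the optimal ones in (21). It uses only $(X_{\mathcal S},Y)$, so Theorem 2(b) applies in dimension $S$. Since $n-n_1\sim n$, its risk is $(1+o(1))\Lambda_n$. ∎

This search is exhaustive, and we make no claim of computational efficiency.

## 4 Tightness of bounds

Formula (7) leaves open whether very deep trees, or probabilities that tend to zero, could give a better order. They cannot.

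**Theorem 5.** *Fix $d$ and a law of $(X,Y)$ that satisfies Assumptions 1 and 2 with $S\ge2$. For centered forests:*

*(a) $\inf_{m,\mathbf p}R_n\asymp r_n$.*

*(b) A sequence of tunings has $R_n=O(r_n)$ if and only if $2^m\asymp k_n^*$ and $p_j=1/S+O(1/\log n)$ for every $j\in\mathcal S$.*

*(c) The infimum of $R_n$ over all $m$ and all $\mathbf p$ supported on $\mathcal S$ is $(1+o(1))\Lambda_n$.*

*Proof.* Sufficiency in (b) follows from (5), (6) and (15). For the converse, take any sequence or subsequence of tunings with $R_n=O(r_n)$, and put $u=n2^{-m}$.

*The leaves are large.* The mean of $\widehat Y(x)$ over the data is
$$F(x)=\mathbb E_\Theta\big[(1-(1-\mu(\mathbf t))^n)\,Q_Kf(x)\big].$$
We have $R_n\ge\|F-f\|^2$ and $|F|\le B\rho_+u$. Since $f\ne0$, $u$ is bounded away from zero, and so $m=O(\log n)$. By (14) and Lemma 1(i),
$$R_n\ge cV/u\ge c'm^{-d/2}/u .$$
Hence $u\ge n^{\alpha/2}$ eventually. It follows that $|F-\bar Qf|\le Be^{-\rho_-u}$ decays faster than any power of $n$. In particular, $\|f-\bar Qf\|\to0$.

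*Every strong feature is split often.* Each $Q_k$ is an orthogonal projection in $L^2(\mu)$, and $Q_kf$ lies in the range of $P^j_{k_j}$. Therefore
$$B\|f-\bar Qf\|\ge\int f\,(f-\bar Qf)\,d\mu=\mathbb E_\Theta\|f-Q_Kf\|^2\ge\rho_-\,\mathbb E_\Theta\|f-P^j_{K_j}f\|_2^2 .$$
Suppose $mp_j\le\ell$ along a subsequence, for some $j\in\mathcal S$ and some integer $\ell\ge1$. By Markov's inequality, the right side is then at least $\frac12\rho_-\|f-P^j_{2\ell}f\|_2^2$. This is a positive constant, since a continuous function that is piecewise constant in $x_j$ does not depend on $x_j$. That contradicts $\|f-\bar Qf\|\to0$. So $mp_j\to\infty$ for all $j\in\mathcal S$, and (12) applies. As $H_j\ge4^{-m}\ge n^{-2}$, we obtain $R_n\ge c\sum_{j\in\mathcal S}H_j\ge c4^{-m}$. Thus $m\asymp\log n$.

*Balancing the two errors.* Let $s=m(1-S\min_{j\in\mathcal S}p_j)\in[0,m]$. For the minimizing feature $j$,
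$$(1-p_j/2)^{2m}\ge2^{-\gamma m}\Big(1+\frac s{2Sm}\Big)^{2m}\ge2^{-\gamma m}e^{s/(2S)}.$$
Every weak feature has $mp_j\le s$, so Lemma 1(i) gives $V\ge c\,m^{-(S-1)/2}(1+s)^{-d/2}$. With $y=2^m/k_n^*$, relations (5) and (15) yield
$$\frac{R_n}{r_n}\ge c\max\big\{y^{-\gamma}e^{s/(2S)},\ y(1+s)^{-d/2}\big\}\ge c\,e^{(1-\alpha)s/(2S)}(1+s)^{-\alpha d/2}.$$
The second inequality takes the geometric mean with weights $1-\alpha$ and $\alpha$.

The last expression is bounded away from zero on $s\ge0$. So no subsequence has $R_n=o(r_n)$, which proves (a). It also tends to infinity with $s$. Hence $s=O(1)$, and the middle expression then forces $y\asymp1$. The $p_j$ sum to one, so $s=O(1)$ gives $p_j=1/S+O(1/m)$ on $\mathcal S$. This proves (b).

For (c), part (b) shows that near-minimizers have the form (21) with $2^m\asymp k_n^*$. Theorem 2(b) and the computation after (21) show that their risk is at least $(1-o(1))\Lambda_n$. The matching upper bound was obtained in Section 3.3. ∎

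**Remark 4.** Theorem 4 of [11] asserts that, for linear $f$ and uniform design, the approximation error is at least a constant times $\sum_jL_j^2(1-p_j/2)^{2m}$. Fix $p_j\in(0,1)$, and let $m\to\infty$ with $n\ge m^22^m$. By (5), (8) and (12), the approximation error is then smaller than this by a factor of order $\sqrt m$.

The argument in [11] writes the displacement from $X^{(j)}$ to the midpoint of its leaf as $2^{-K_j}(1/2-\widetilde X^{(j)})$, with $\widetilde X^{(j)}$ uniform. It then averages over $\Theta$ with $\widetilde X^{(j)}$ held fixed. But $\widetilde X^{(j)}$ is the fractional part of $2^{K_j}X^{(j)}$, so it changes with $K_j$. The conclusion of [11] that the exponent $\alpha$ cannot be improved is correct, and Theorem 5 establishes it for every $f$ with $S\ge2$.

For median forests, we have proved a matching lower bound only under the conditions of Theorem 3(b). We do not determine their exact risk when the leaves hold a bounded number of points.

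## A Supplementary results

**Lemma 1.** *Let $\mathbf p$ have $D$ nonzero entries, and put $v=\sqrt{m/\prod_j(1+mp_j)}$.*

*(i) $c_D\,v\le V_m(\mathbf p)\le e\,\kappa_D\,v$, where $c_D>0$ depends only on $D$.*

*(ii) If $D\ge2$ is fixed, $m\to\infty$, and the nonzero entries stay bounded away from zero, then*
$$V_m(\mathbf p)\sim\kappa_D\Big((4\pi m)^{D-1}\prod_{j\in\mathcal P}p_j\Big)^{-1/2}.$$

*Proof.* Discard the zero entries, and let $\mathbb A=\{z\in\mathbb Z^D:\sum_jz_j=0\}$. Then
$$V_m(\mathbf p)=\sum_{z\in\mathbb A}2^{-|z|_1/2}\,\mathbb P(K-K'=z),\qquad\sum_{z\in\mathbb A}2^{-|z|_1/2}=\kappa_D.\tag{22}$$
The second identity is a value of the known growth series of this lattice [7]. To verify it, note that $\sum_{z\in\mathbb A}x^{|z|_1/2}$ is the constant term in $w$ of $(1-x)^D(1-\sqrt x\,w)^{-D}(1-\sqrt x/w)^{-D}$. By Euler's hypergeometric transformation, this constant term is
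$$(1-x)^D\sum_{i\ge0}\binom{D-1+i}i^2x^i=(1-x)^{1-D}\sum_{i=0}^{D-1}\binom{D-1}i^2x^i .$$
Now set $x=1/2$.

(i) Every Poisson$(t)$ probability is at most $(1+t)^{-1/2}$. For $t<1$, the largest one is $e^{-t}$. For $t\ge1$, Stirling's formula bounds it by $(2\pi\lfloor t\rfloor)^{-1/2}$. The vector $K$ has the law of independent Poisson$(mp_j)$ variables conditioned to have sum $m$, an event of probability at least $1/(e\sqrt m)$. Hence $\mathbb P(K-K'=z)\le\max_k\mathbb P(K=k)\le ev$, and (22) gives the upper bound.

For the lower bound, relabel so that $p_D\ge1/D$. By Chebyshev's inequality, with probability at least $1/2$ we have $|K_j-mp_j|\le\sqrt{2Dmp_j}$ for all $j<D$. This event contains at most $\prod_{j<D}(1+2\sqrt{2Dmp_j})\le C_D/v$ values of $K$. The Cauchy–Schwarz inequality gives $V_m(\mathbf p)\ge\mathbb P(K=K')\ge v/(4C_D)$.

(ii) By passing to subsequences, we may assume that $\mathbf p$ converges. For $\theta\in[-\pi,\pi]^{D-1}$, put $\phi(\theta)=p_D+\sum_{j<D}p_je^{\mathrm i\theta_j}$. For $z\in\mathbb A$, Fourier inversion gives
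$$\mathbb P(K-K'=z)=(2\pi)^{1-D}\int|\phi(\theta)|^{2m}e^{-\mathrm i\sum_{j<D}\theta_jz_j}\,d\theta .$$
We have $1-|\phi(\theta)|^2\ge2p_D\sum_{j<D}p_j(1-\cos\theta_j)\ge c|\theta|^2$. Also $|\phi(\theta/\sqrt m)|^{2m}\to e^{-\theta^\top\Sigma\theta}$, where $\Sigma=(p_i\mathbf 1_{i=j}-p_ip_j)_{i,j<D}$ is evaluated at the limit of $\mathbf p$ and has determinant $\prod_{j\le D}p_j$. By dominated convergence, $m^{(D-1)/2}\,\mathbb P(K-K'=z)$ tends to $((4\pi)^{D-1}\det\Sigma)^{-1/2}$ for each $z$. It is also bounded uniformly in $z$ and $m$. A second application of dominated convergence, in (22), finishes the proof. ∎

**Lemma 2.** *Let $K,K'$ be independent $\operatorname{Bin}(m,p)$ variables, and let $H=\mathbb E4^{-K\vee K'}$.*

*(i) $H\asymp(1-p/2)^{2m}/\sqrt{1+mp(1-p)}$, with universal constants.*

*(ii) If $m\to\infty$ and $p$ stays bounded away from $0$ and $1$, then*
$$\frac H{12}\sim\frac{(2-p)(1-p/2)^{2m}}{8\sqrt{2\pi mp(1-p)}}.$$

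*(iii) If $mp\to\infty$, then $\mathbb E4^{-K}=o(\sqrt H)$.*

*Proof.* Reweighting $\operatorname{Bin}(m,p)$ by $2^{-K}/(1-p/2)^m$ produces $\operatorname{Bin}(m,q)$ with $q=p/(2-p)$. Since $4^{-K\vee K'}=2^{-K}2^{-K'}2^{-|K-K'|}$,
$$H=(1-p/2)^{2m}\,V_m(q,1-q),\qquad q(1-q)=\frac{2p(1-p)}{(2-p)^2}.$$
For the vector $(q,1-q)$, Lemma 1 has $v^{-2}=1+1/m+mq(1-q)$. Parts (i) and (ii) follow from that lemma and $\kappa_2=3$.

For (iii), note that $\mathbb E4^{-K}=(1-3p/4)^m\le(1-p/2)^m(1-p/4)^m$. By (i), this is at most $Ce^{-mp/4}(1+mp)^{1/4}\sqrt H$. ∎
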